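# Local Curvature Determines the Generalization Gap: Approximate Leave-One-Out at Stationary Points of Nonconvex Risks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stability analyses of stationary-point algorithms bound the generalization gap by a squared gradient norm divided by the sample size $n$ and a curvature parameter. When the dimension is comparable to $n$, neither these bounds nor the gap itself need vanish. We determine the gap in this regime without convexity. For smooth multi-index models with sub-Gaussian inputs, including shallow neural networks, the population risk of a stationary point equals its approximate leave-one-out estimate up to an error $\widetilde O(\sqrt{(1+\log N)/n})$. The estimate uses only the training set and derivatives at that point, and $N$ counts the stationary points of the observed objective with nearly the same training loss. The result holds simultaneously for all stationary points satisfying a local error bound, including saddle points and spurious minima. The dependence on $N$ is optimal. It disappears for weakly stable algorithms, such as rapidly converging gradient descent. A well-conditioned Hessian alone is not enough: for a single neuron, the estimate can be inconsistent at a global minimizer whose Hessian is the identity.**

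***Index Terms*—Learning theory, generalization gap, algorithmic stability, nonconvex learning, approximate leave-one-out**

## I. Introduction

Training a nonconvex model usually ends near a stationary point of the training objective. A basic question is what the objective around this point reveals about performance on new data.

Lei, Wang and Yuan [1] studied this question through algorithmic stability. For a symmetric algorithm returning a stationary point, they bound the expected generalization gap by a term of the form $\|\nabla f\|^2/(n\beta)$. Here $f$ is the loss on one example and $\beta$ is an algorithm-dependent relaxation of the Polyak–Łojasiewicz (PL) parameter. Earlier results of this type required convergence to a global minimizer [2], [3].

Two difficulties remain. First, $\beta$ is defined through a second run on a neighboring dataset, so it is not determined by the learned model. Second, $\|\nabla f\|^2$ typically grows linearly with the dimension when the Hessian is of order one. If the dimension is comparable to $n$, the bound is of constant order. The gap is then typically of constant order too, and the task is to find its value.

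For convex problems, the value is given by approximate leave-one-out (ALO) cross-validation [4]–[6], which removes each example by one Newton step. The convex theory uses the uniqueness of the solution twice: the Newton step approximates the refitted model, and the refitted model is independent of the removed example. Without convexity, refitting may lead to another basin. A leave-one-out solution in the original basin need not exist. When it does exist, the choice of that basin may depend on every example.

We show that ALO nevertheless gives the population risk in nonconvex problems, and we quantify the cost of choosing a basin. Our contributions are as follows.

- We prove that the ALO error is $\widetilde O(\sqrt{(1+\log N)/n})$, simultaneously at all stationary points satisfying a local error bound. The count $N$ is taken on the observed sample. We assume no convexity, Gaussian design, independence of input coordinates, or model for the labels.
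- We remove $N$ for weakly stable algorithms and for gradient descent (GD) that approaches its limit within time $c\log n$. These results allow exponentially many stationary points.
- We show that the term $\sqrt{\log N/n}$ is necessary. We also show that ALO can fail for empirical risk minimization with one neuron, even when the Hessian at the output is the identity.
- We apply the results to linear models and shallow neural networks (SNNs). Under the PL condition with a unique minimizer, they identify the gap up to $\widetilde O(n^{-1/2})$.

Section II discusses earlier work and Section III fixes the setting. Sections IV and V state the results and applications. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

### A. Stability and Generalization

Stability bounds the generalization gap by the effect of replacing one example [7]–[9]. The PL condition gives such bounds for black-box algorithms [1]–[3]. Stability has also been combined with the complexity of data-dependent hypothesis sets [10], [11]. These results bound the size of the gap but do not identify a gap of constant order. Our concentration step adapts the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy [12].

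### B. Risk Estimates from Curvature

Correcting the training error by an inverse Hessian goes back to Takeuchi's criterion and its relation to cross-validation [13]. The same idea underlies influence functions [14] and the approximations in [15], [16]. Those approximations concern regimes in which one example has little effect on its own prediction. In the proportional regime this effect is of order one. The closest results to ours are the ALO guarantees for that regime [4]–[6], which assume convex objectives.

For iterative methods, risk estimates can be built from the whole trajectory, including for nonconvex losses [17]. They cover a limited number of iterations and designs with independent entries. We use only the endpoint.

Our one-example argument belongs to the leave-one-out method of [18], [19]. An additional step is needed here to construct a nondegenerate leave-one-out solution from a condition on the full sample alone.

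### C. Nonconvex Landscapes

Mei, Bai and Montanari [20] match empirical and population stationary points when $n\gtrsim d\log d$. For Gaussian data in the proportional regime, Kac–Rice methods estimate the expected number of stationary points [21], [22], and [21] characterizes the local minima under trivialization conditions. Our theorem uses the realized number of stationary points and needs no Gaussian calculation. The observation that a stable algorithm must follow the same well under a small perturbation was used for hardness results in [23].

## III. Background

Let $S=(z_1,\dots,z_n)$, $n\ge3$, be drawn independently from a distribution $\rho$. We consider losses of the form
$$f(w;z)=\ell_z(\Phi_zw),\qquad w\in\mathbb R^d,\quad \Phi_z\in\mathbb R^{m\times d},\quad \ell_z:\mathbb R^m\to\mathbb R,$$
which depend measurably on $z$. For a linear model, $m=1$ and $\Phi_z=x^\top$. For an SNN, $m$ is the width and $\Phi_zw$ gives the preactivations. Write $\Phi_i=\Phi_{z_i}$ and $\ell_i=\ell_{z_i}$. The empirical risk, population risk and training objective are
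$$F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=\mathbb E_zf(w;z),\qquad R_S=F_S+\Omega,$$
where $\Omega$ is a fixed regularizer, possibly zero. We use $\|\cdot\|$ for Euclidean and operator norms, and $\sigma_{\min}$ for the smallest singular value.

**Assumption III.1.** For some $L\ge1$:

1. $\mathbb E\exp(\|\Phi_zu\|^2/L^2)\le2$ for every unit vector $u$.
2. Each $\ell_z$ is $C^2$, the quantities $|\ell_z(0)|$, $\|\nabla\ell_z\|$ and $\|\nabla^2\ell_z\|$ are at most $L$, and $\nabla^2\ell_z$ is $L$-Lipschitz.
3. $\Omega$ is $C^2$, $\|\nabla^2\Omega\|\le L$, and $\nabla^2\Omega$ is $L$-Lipschitz.

**Definition III.2 (Admissible dataset).** We call $S$ admissible if $\sum_i\|\Phi_iu\|^2\le L^2n\|u\|^2$ for all $u$.

Admissibility can be checked on the data. If $d\le\alpha n$, a net argument shows that it holds with probability at least $1-e^{-n}$ after enlarging $L$ by a factor depending on $\alpha$. It allows $\|\nabla f(w;z_i)\|^2$ to be of order $n$.

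**Definition III.3 (ALO estimate [4]).** Let
$$H_i(w)=\nabla^2R_S(w)-\tfrac1n\nabla^2f(w;z_i),\qquad \Delta_i(w)=\tfrac1nH_i(w)^{-1}\nabla f(w;z_i),$$
using the pseudoinverse if $H_i(w)$ is singular. The ALO estimate is
$$F_S^{\rm alo}(w)=\frac1n\sum_{i=1}^nf\big(w+\Delta_i(w);z_i\big).$$

Throughout, $c$ and $C$ are positive constants depending only on $L$ and the parameter $\mu$ introduced next.

## IV. Main Results

### A. The Generalization Gap at Stationary Points

**Definition IV.1 (Regular stationary point).** Fix $\mu,r\in(0,1]$. A point $w$ is $(\mu,r)$-regular if $\|w\|\le L$, $\nabla R_S(w)=0$, and
$$\|\nabla R_S(u)\|\ge\mu\|u-w\|\qquad\text{whenever }\|u-w\|\le r.\tag{IV.1}$$

This is a one-point condition on the observed objective. It follows from local strong convexity or local one-point strong convexity. It also allows saddle points of any index.

**Definition IV.2 (Competing stationary points).** Let $N_S(w)$ be the supremum of the sizes of subsets of
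$$\{u:\ \nabla R_S(u)=0,\ |F_S(u)-F_S(w)|\le r\}$$
whose points are at pairwise distance at least $r/16$.

**Theorem IV.3.** *Let Assumption III.1 hold and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds if $S$ is admissible. For every $(\mu,r)$-regular point $w$ with*
$$h(w):=m+\log\frac{nN_S(w)}{\delta}\le cr^2n,$$
*each $H_i(w)$ is invertible with $\|H_i(w)^{-1}\|\le2/\mu$, and*
$$\big|F(w)-F_S^{\rm alo}(w)\big|\le C\Big(\frac1r+\log n\Big)\sqrt{\frac{h(w)}n}.\tag{IV.2}$$

For fixed $L,\mu,r,m$, the generalization gap therefore equals the computable quantity $F_S^{\rm alo}(w)-F_S(w)$ up to $o(1)$ whenever $\log N_S(w)=o(n/\log^2n)$. The rule that selects $w$ is arbitrary. If $N_S(w)$ is polynomial in $n$, the error is $\widetilde O(n^{-1/2})$. In that case consistency needs only $r\gg\sqrt{(\log n)/n}$.

**Remark IV.4 (Comparison with [1]).** The first-order term of $F_S^{\rm alo}(w)-F_S(w)$ is
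$$\frac1{n^2}\sum_i\nabla f(w;z_i)^\top H_i(w)^{-1}\nabla f(w;z_i).$$
This has the form of the bound $\|\nabla f\|^2/(n\beta)$ in [1, Eq. (IV.6)], with an inverse Hessian in place of $1/\beta$. When $d\asymp n$, the higher-order terms can also be of constant order, and $F_S^{\rm alo}$ retains them. The bound in [1] applies to more general losses. In our setting, (IV.2) is two-sided, holds with high probability, and involves no neighboring dataset.

**Remark IV.5 (Optimization error).** Let $w$ be as in Theorem IV.3. Suppose $\|\hat w-w\|\le r$ and $\varepsilon:=\|\nabla R_S(\hat w)\|\le c/\sqrt n$. Then $\|\hat w-w\|\le\varepsilon/\mu$. Passing from $w$ to $\hat w$ changes every preactivation and every $H_i$ by at most $C\sqrt n\,\varepsilon$; see (VI.2). Hence the same bound holds at $\hat w$ with the additional term $C\sqrt n\,\varepsilon$.

### B. Stable Algorithms and Gradient Descent

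An algorithm that locates its basin in a stable way does not pay for the other stationary points. We first consider GD, $w_{t+1}=w_t-\eta\nabla R_S(w_t)$, with $w_0$ independent of $S$.

**Theorem IV.6.** *Let Assumption III.1 hold. Fix $\eta,T$ and $\delta\in(0,1)$, and put $r_T=re^{-2L^3\eta T}$ and $h=m+\log(n/\delta)$. Suppose $h\le cr_T^2n$. With probability at least $1-\delta$, if $S$ is admissible, every $(\mu,r)$-regular point $w$ with $\|w-w_T\|\le r/8$ satisfies*
$$|F(w)-F_S^{\rm alo}(w)|\le C\Big(\frac1{r_T}+\log n\Big)\sqrt{\frac hn}.$$

Here $T$ is only the number of steps needed to come within $r/8$ of the limit. Training may continue indefinitely. For fixed $L,\mu,r,m,\delta$, the error vanishes if $\eta T\le(\log n)/(5L^3)$.

For a general algorithm $A$, let $S_i$ be $S$ with $z_i$ replaced by an independent copy. The on-average model stability [9] is
$$\gamma=\frac1n\sum_{i=1}^n\mathbb E\|A(S)-A(S_i)\|,$$
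where both runs share their internal randomness.

**Theorem IV.7.** *Let Assumption III.1 hold and suppose also that $|\ell_z|\le L$. Set $\mathcal E=|F(w)-F_S^{\rm alo}(w)|$ if $S$ is admissible and has a $(\mu,r)$-regular point $w$ within $r/8$ of $A(S)$. Such a point is unique. Otherwise set $\mathcal E=0$. With $h=m+\log n$,*
$$\mathbb E\,\mathcal E\le C\Big(\frac{\gamma h}{r}\Big)^{1/3}+C\Big(\frac1r+\log n\Big)\sqrt{\frac hn}.$$

The usual bound from model stability multiplies $\gamma$ by the Lipschitz constant of $f$, which is of order $\sqrt n$ when $d\asymp n$. It therefore needs $\gamma\ll n^{-1/2}$ to vanish. For fixed $m$ and $r$, Theorem IV.7 identifies the gap as soon as $\gamma\ll1/\log n$.

### C. Lower Bounds

The first lower bound shows that, for fixed $\mu$ and $r$, the dependence on $N_S(w)$ in (IV.2) is optimal up to the factor $\log n$.

**Theorem IV.8.** *For all $1\le d\le n$ there is a problem with $m=1$, satisfying Assumption III.1 with a universal $L$, such that the following holds with probability at least $1/2$. The dataset is admissible, and some $(1,1/16)$-regular point $w$ satisfies*
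$$\log N_S(w)\le7d,\qquad |F(w)-F_S^{\rm alo}(w)|\ge c\sqrt{d/n}.$$

The second shows that the convex theory does not extend to global minimizers merely because their Hessians are well conditioned.

**Theorem IV.9.** *Let $d=900n$, let $x$ be uniform on the sphere of radius $\sqrt d$, and let $\Omega(w)=\|w\|^2/2$. There is a fixed smooth $\ell$ such that $f(w;x)=\ell(x^\top w)$ satisfies Assumption III.1 with a universal $L$ and the following holds with probability tending to one. The dataset is admissible, and every global minimizer $w$ of $R_S$ satisfies*
$$\nabla^2R_S(w)=H_1(w)=\dots=H_n(w)=\mathrm{Id},\qquad F(w)-F_S^{\rm alo}(w)\ge1.$$

The missing term comes from a search over sign patterns that derivatives cannot detect. This is related to the search degrees of freedom of [24].

## V. Applications

Let $H=\nabla^2R_S(w)$, $t_i=\Phi_iw$ and $P_i=\Phi_iH^{-1}\Phi_i^\top/n$. When $H$ and all $H_i$ are invertible, the resolvent identity gives
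$$F_S^{\rm alo}(w)=\frac1n\sum_i\ell_i\Big(t_i+\big(\mathrm{Id}-P_i\nabla^2\ell_i(t_i)\big)^{-1}P_i\nabla\ell_i(t_i)\Big).\tag{V.1}$$
The estimate thus requires one Hessian factorization and no retraining.

### A. Linear Models

Take $f(w;z)=\ell_y(x^\top w)$. Assumption III.1 covers the logistic loss and smooth nonconvex losses for robust regression, with sub-Gaussian $x$. The next two statements apply to these models, and also to general $m$.

**Corollary V.1.** *Let Assumption III.1 hold and $h=m+\log(n/\delta)\le cn$. With probability at least $1-\delta$, the following holds. If $S$ is admissible and $R_S$ satisfies the PL condition with parameter $\mu$ and has a unique minimizer $w$, with $\|w\|\le L$, then*
$$|F(w)-F_S^{\rm alo}(w)|\le C\log n\,\sqrt{h/n}.\tag{V.2}$$

Indeed, the PL inequality $\|\nabla R_S(u)\|^2\ge2\mu(R_S(u)-R_S(w))$ implies $R_S(u)-R_S(w)\ge\frac\mu2\|u-w\|^2$ [25]. Hence (IV.1) holds with $r=1$, and $N_S(w)=1$.

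The next result shows that regular points occur in the proportional regime under a condition on the population alone.

**Proposition V.2.** *Let Assumption III.1 hold. Let $w^\circ$ be a stationary point of $F+\Omega$ with $\|w^\circ\|\le L-1$ and $\sigma_{\min}(\nabla^2(F+\Omega)(w^\circ))\ge2\mu$. There is $r=r(L,\mu)>0$ with the following property. Suppose $d\le cn$ and $h=m+\log(n/\delta)\le cn$. With probability at least $1-\delta-Ce^{-cn}$, if $S$ is admissible, there is a $(\mu,r)$-regular point within $r/4$ of $w^\circ$, and it satisfies (V.2).*

### B. Shallow Neural Networks

As in [1], consider $x\mapsto\sum_{k=1}^mv_k\phi(\langle W_k,x\rangle)$ with fixed $|v_k|=m^{-1/2}$. Let $x\in\mathbb R^p$ have uniformly sub-Gaussian marginals, with $p=O(n)$. Fix $W_0$ independently of the data, and set $w=\operatorname{vec}(W-W_0)$ and $\Phi_zw=(W-W_0)x$.

Jensen's inequality gives part 1 of Assumption III.1 with a constant independent of $m$. Admissibility is a bound on the input second-moment matrix and is also independent of $m$. Suppose $\phi$ is bounded with three bounded derivatives. Part 2 then holds for the squared loss with bounded labels, with $L$ depending on $m$. For a bounded outer loss with three bounded derivatives, it holds with $L$ independent of $m$.

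In the latter case, for fixed $\mu$ and $r$, formula (V.1) is consistent at every regular point with
$$m+\log N_S(w)=o(n/\log^2n).$$
No minimum width is required, and the number $mp$ of parameters may be nearly $n^2$.

## VI. Proofs of the Main Results

We use the sub-Gaussian norm $\|Y\|_{\psi_2}=\inf\{s:\mathbb Ee^{Y^2/s^2}\le2\}$. It satisfies $\Pr(|Y|>\|Y\|_{\psi_2}\sqrt t)\le2e^{-t}$. For independent centered variables, $\|\sum Y_j\|_{\psi_2}^2\le C\sum\|Y_j\|_{\psi_2}^2$ [26, Ch. 2].

For $B\subset[n]$, write
$$F_{-B}=\frac1n\sum_{j\notin B}f(\cdot\,;z_j),\qquad R_{-B}=F_{-B}+\Omega.$$
Thus $H_i=\nabla^2R_{-i}$. If $S$ is admissible, then $\|\Phi_i\|\le L\sqrt n$, $F_S$ is $L^2$-Lipschitz, $R_S$ is $2L^3$-smooth, and
$$\sup_u\|\nabla R_S(u)-\nabla R_{-B}(u)\|\le L^2\sqrt{|B|/n}.\tag{VI.1}$$
Define $|v|_i=\|v\|+\max_{j\ne i}\|\Phi_jv\|$. Admissibility also gives
$$|v|_i\le2L\sqrt n\|v\|,\qquad\|H_i(u+v)-H_i(u)\|\le L^3|v|_i.\tag{VI.2}$$
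Integrating the second inequality yields
$$\|\nabla R_{-i}(u+v)-\nabla R_{-i}(u)-H_i(u)v\|\le L^3|v|_i\|v\|.\tag{VI.3}$$

Call a random object *$B$-free* if it is a function of the examples outside $B$ and of randomness independent of $S$. Say that $q$ *captures* $w$ if $S$ is admissible, $w$ is $(\mu,r)$-regular, and $\|w-q\|\le r/4$.

Given a $B$-free point $q$, let $\mathcal B$ be the closed ball of radius $r/2$ around $q$. Let $u_B$ minimize $\|\nabla R_{-B}\|$ over $\mathcal B$. All minimizers are chosen measurably, so $u_B$ is $B$-free. If $q$ captures $w$, then $w\in\mathcal B$, and (IV.1) holds throughout $\mathcal B$. Two applications of (VI.1) give
$$\|u_B-w\|\le\frac{2L^2}{\mu}\sqrt{\frac{|B|}n}.\tag{VI.4}$$

### A. Removing One Example

**Lemma VI.1.** *Let $K$ be an $\{i\}$-free symmetric $d\times d$ matrix and $t\ge m+\log n$. With probability at least $1-e^{-t}$, if $S$ is admissible, then:*

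*(a) $\sigma_{\min}(K)\ge\sigma_{\min}(K+\Phi_i^\top D\Phi_i/n)-C\sqrt{t/n}$ for all $D$ with $\|D\|\le L$.*

*(b) If $K$ is invertible, $|K^{-1}\Phi_i^\top a/n|_i\le C\|K^{-1}\|\|a\|\sqrt{t/n}$ for all $a\in\mathbb R^m$.*

*Proof.* Condition on everything except $z_i$. For a fixed matrix $M$ with at most $m$ columns, a $1/2$-net of the unit sphere gives
$$\Pr\big(\|\Phi_iM\|>4L\|M\|\sqrt t\big)\le2\cdot5^me^{-4t}.$$
Apply this to a unit vector $e$ with $\|Ke\|=\sigma_{\min}(K)$. If $K$ is invertible, also apply it to $K^{-1}\Phi_j^\top$ for each $j\ne i$. The total failure probability is at most $2n5^me^{-4t}\le e^{-t}$.

On the resulting event, $\|\Phi_i^\top D\Phi_ie/n\|\le C\sqrt{t/n}$, which proves (a). Moreover, $\|\Phi_jK^{-1}\Phi_i^\top\|\le C\|K^{-1}\|\sqrt{nt}$ for $j\neq i$. Together with $\|\Phi_i\|\le L\sqrt n$, this proves (b). ∎

The next lemma is the main technical step. It does not assume regularity of the objective with example $i$ removed.

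**Lemma VI.2.** *There is $c_0=c_0(L,\mu)>0$ with the following property. For every $\{i\}$-free point $q$, there is an $\{i\}$-free point $v_i$ such that, for $m+\log n\le h\le c_0r^2n$, with probability at least $1-e^{-h}$ every $w$ captured by $q$ satisfies*
$$\sigma_{\min}(H_i(w))\ge\frac\mu2,\qquad\|v_i-w\|\le\frac{L^2}{\mu\sqrt n},\qquad\|w+\Delta_i(w)-v_i\|\le\frac{C\sqrt h}{n}.$$

*Proof.* Let $v_i$ minimize over $\mathcal B$ the continuous function
$$v\mapsto\|\nabla R_{-i}(v)\|+\big(\mu/2-\sigma_{\min}(H_i(v))\big)_+.\tag{VI.5}$$
We choose a small constant $\tau\in(0,1)$ first and $c_0$ afterwards. Constants denoted by $C$ do not depend on $\tau$. Since $r^2n\ge1/c_0$, we may assume that each term $C/\sqrt n$ below is at most $r/4$. Suppose $q$ captures $w$, and write $H=H_i(w)$ and $\Delta=\Delta_i(w)$.

*Step 1: $H$ is close to a member of a small $\{i\}$-free family.* Put $u_0=u_{\{i\}}$ and $M=2L^3/\mu$. By (VI.4),
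$$\sum_j\|\Phi_j(w-u_0)\|^2\le M^2.$$
At most $M^2/\tau^2$ of these vectors have norm above $\tau$. Fix a $\tau$-net of the ball of radius $M$ in $\mathbb R^m$, of size at most $(3M/\tau)^m$. Let $\mathcal K$ consist of all matrices
$$\nabla^2\Omega(u_0)+\frac1n\sum_{j\ne i}\Phi_j^\top\nabla^2\ell_j(\Phi_ju_0+b_j)\Phi_j,$$
where at most $M^2/\tau^2$ of the $b_j$ are nonzero and these belong to the net. The family is $\{i\}$-free, and $\log|\mathcal K|\le C_\tau h$.

Apply Lemma VI.1 to every member with $t=2h+\log|\mathcal K|$. The total failure probability is at most $e^{-2h}$. Choose $c_0$ so that $\sqrt{t/n}\le\tau$.

Round the vectors $\Phi_j(w-u_0)$ of norm above $\tau$ to the net and replace the others by zero. This gives $K\in\mathcal K$ with $\|K-H\|\le C\tau$. Letting $u\to w$ in (IV.1) shows that $\sigma_{\min}(\nabla^2R_S(w))\ge\mu$. Lemma VI.1(a), with $D=\nabla^2\ell_i(\Phi_iw)$, now gives $\sigma_{\min}(K)\ge\mu-C\tau$. For small $\tau$, both $K$ and $H$ have smallest singular value at least $3\mu/4$, and $\|H^{-1}-K^{-1}\|\le C\tau$. Lemma VI.1(b) and (VI.2) imply
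$$\|\Delta\|\le C/\sqrt n,\qquad|\Delta|_i\le C\tau.\tag{VI.6}$$

*Step 2: a nondegenerate leave-one-out solution exists.* Since $\nabla R_{-i}(w)+H\Delta=0$, (VI.3) and (VI.6) give $\|\nabla R_{-i}(w+\Delta)\|\le C\tau/\sqrt n$. For $\|e\|\le\sqrt{\tau/n}$, we have $|e|_i\le C\sqrt\tau$. Hence
$$\|\nabla R_{-i}(w+\Delta+e)-He\|\le\frac{C\tau}{\sqrt n}+L^3\big(|\Delta|_i+|e|_i\big)\|e\|\le\frac{C\tau}{\sqrt n}.$$
For small $\tau$, the map $e\mapsto e-H^{-1}\nabla R_{-i}(w+\Delta+e)$ sends the ball of radius $\sqrt{\tau/n}$ into itself. Brouwer's theorem gives a stationary point $v=w+\Delta+e$ of $R_{-i}$.

This point lies in $\mathcal B$ and satisfies $|v-w|_i\le C\sqrt\tau$. By (VI.2), $\sigma_{\min}(H_i(v))\ge\mu/2$ for small $\tau$, which we now fix. The minimum in (VI.5) is therefore zero. Thus $\nabla R_{-i}(v_i)=0$, and $K_*:=H_i(v_i)$ has $\|K_*^{-1}\|\le2/\mu$. Equations (IV.1) and (VI.1) give $\|v_i-w\|\le L^2/(\mu\sqrt n)$.

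*Step 3: reinserting the example recovers $w$.* Put $\theta=\sqrt{h/n}$. Apply Lemma VI.1 to the $\{i\}$-free matrix $K_*$ with $t=2h$. For $\|a\|\le L$, define
$$u(a)=v_i-K_*^{-1}\Phi_i^\top a/n.$$
Then $\|u(a)-v_i\|\le C/\sqrt n$ and $|u(a)-v_i|_i\le C\theta$. The map $a\mapsto\nabla\ell_i(\Phi_iu(a))$ sends the ball of radius $L$ into itself, so it has a fixed point $a$. For $u=u(a)$,
$$\nabla R_S(u)=\nabla R_{-i}(u)-K_*(u-v_i).$$
By (VI.3), this has norm at most $C\theta/\sqrt n$. Since $\|u-w\|\le r$, condition (IV.1) gives $\|u-w\|\le C\theta/\sqrt n$.

Let $g=\nabla\ell_i(\Phi_iw)$. It follows that $\|a-g\|\le C\theta$ and $|w-v_i|_i\le C\theta$. By (VI.2), $\|H^{-1}-K_*^{-1}\|\le C\theta$. Finally,
$$w+\Delta-v_i=(w-u)+\tfrac1n\big(H^{-1}\Phi_i^\top g-K_*^{-1}\Phi_i^\top a\big)$$
has norm at most $C\theta/\sqrt n$. The total failure probability is at most $2e^{-2h}\le e^{-h}$. ∎

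### B. Averaging over a Block

**Proposition VI.3.** *Fix a nonempty $I\subset[n]$, an $I$-free point $q$, and $m+\log n\le h\le c_0r^2n$. With probability at least $1-3|I|e^{-h}$, every $w$ captured by $q$ has $\sigma_{\min}(H_i(w))\ge\mu/2$ for all $i\in I$, and*
$$\Big|\frac1{|I|}\sum_{i\in I}f(w+\Delta_i(w);z_i)-F(w)\Big|\le C\Big(\frac1{\sqrt{|I|}}+\frac{\log n}{\sqrt n}\Big)\sqrt h.$$

*Proof.* Apply Lemma VI.2 to each $i\in I$. The function $F$ is $L^2$-Lipschitz, and $f(\cdot\,;z_i)$ is $L^2\sqrt n$-Lipschitz for admissible $S$. Up to an error $C\sqrt{h/n}$, it therefore suffices to bound
$$\frac1{|I|}\sum_{i\in I}\xi(v_i;z_i),\qquad\xi(v;z):=f(v;z)-F(v).$$

Split $I$ recursively into nearly equal halves until only singletons remain. For a node $B$ of this tree, set $v_B=v_i$ if $B=\{i\}$, and $v_B=u_B$ otherwise. Write $B'$ for the parent of $B$, so that $|B'|\le3|B|$. Telescoping gives
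$$\sum_{i\in I}\xi(v_i;z_i)=Y_I+\sum_{B\ne I}Y_B,$$
where
$$Y_I=\sum_{i\in I}\xi(v_I;z_i),\qquad Y_B=\sum_{i\in B}\big(\xi(v_B;z_i)-\xi(v_{B'};z_i)\big).$$
Define the truncated variables
$$\bar Y_I=Y_I\mathbf 1\{\|v_I\|\le L+1\},\qquad\bar Y_B=Y_B\mathbf 1\Big\{\|v_B-v_{B'}\|\le\tfrac{6L^2}\mu\sqrt{|B|/n}\Big\}.$$
If $q$ captures a point and the events of Lemma VI.2 hold, then (VI.4) and that lemma show that all indicators equal one.

Both $v_B$ and $v_{B'}$ are $B$-free. Conditionally on the $B$-free information, $\bar Y_B$ is a sum of $|B|$ independent centered variables. By Assumption III.1, each has sub-Gaussian norm at most $C\sqrt{|B|/n}$. Hence $\|\bar Y_B\|_{\psi_2}\le C|B|/\sqrt n$, also unconditionally. Similarly, $\|\bar Y_I\|_{\psi_2}\le C\sqrt{|I|}$.

Each index belongs to at most $\lceil\log_2n\rceil$ non-root nodes. The triangle inequality gives
$$\Big\|\bar Y_I+\sum_{B\ne I}\bar Y_B\Big\|_{\psi_2}\le C\sqrt{|I|}+\frac{C|I|\log n}{\sqrt n}.$$
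The tail bound proves the claim, with total failure probability at most $(|I|+2)e^{-h}$. ∎

### C. Proofs of the Upper Bounds

*Proof of Theorem IV.3.* Let $c_1$ be a small constant. By decreasing $c$, we may assume $c_1r^2n\ge1$, since otherwise no point satisfies the hypothesis. Partition $[n]$ into blocks with sizes between $k=\lceil c_1r^2n\rceil$ and $2k$. For each block we construct $I$-free lists that capture all regular points and whose lengths are controlled on the observed sample.

Fix a block $I$, and put $\varepsilon=L^2\sqrt{|I|/n}$ and $s=r/(16L^2)$. For admissible $S$ and $\|u\|\le L+1$, we have $|F_S(u)-F_{-I}(u)|\le C\sqrt{|I|/n}$. Choose $c_1$ so that
$$2\varepsilon<\mu s,\qquad|F_S(u)-F_{-I}(u)|\le r/8\quad\text{for }\|u\|\le L+1.\tag{VI.7}$$

We use three facts about the Brouwer degree at zero of a continuous vector field on a ball [27, Ch. 1]:

- A nonzero degree implies that the field has a zero in the ball.
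- A $C^1$ field whose only zero in the closed ball is interior and nondegenerate has degree $\pm1$.
- Fields $V,V'$ with $\|V-V'\|<\|V\|$ on the boundary have equal degrees.

Let $\mathcal U$ be the set of $u$ with $\|u\|<L+1$ such that $\|\nabla R_{-I}\|>\varepsilon$ on the sphere of radius $s$ around $u$, and $\nabla R_{-I}$ has nonzero degree on the enclosed ball. This set is open, bounded and $I$-free. For admissible $S$, (IV.1), (VI.1) and (VI.7) give two conclusions:

1. Every regular point belongs to $\mathcal U$.
2. Every point of $\mathcal U$ is within $s$ of a stationary point of $R_S$.

For an integer $b$, let
$$\mathcal U_b=\{u\in\mathcal U:|F_{-I}(u)-br/4|<r/4\}.$$
Go through the rational points of $\mathcal U_b$ in a fixed order. Keep a point if it is farther than $r/5$ from all points already kept. This produces a finite $I$-free list $q_{b,1},q_{b,2},\dots$, and every point of $\mathcal U_b$ is within $r/4$ of the list.

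Let $S$ be admissible and $w$ regular. Since $|F_{-I}(w)|\le2L^3$, we have $w\in\mathcal U_b$ for some $|b|\le8L^3/r+1\le n$. The last inequality holds for small $c$. Some $q_{b,a}$ therefore captures $w$.

By conclusion 2, assign to each point of this list a stationary point of $R_S$ within distance $s$. The assigned points are separated by at least $r/5-2s>r/16$. Their training losses differ from $F_S(w)$ by at most
$$r/2+2(r/8)+L^2s<r.$$
The list thus has at most $N_S(w)$ elements. In particular, $a\le N_S(w)$.

Pad all lists with the origin. Apply Proposition VI.3 to every block, every $|b|\le n$, and every $a\ge1$ for which
$$h_a:=m+\log(18n^2a^2/\delta)\le c_0r^2n.$$
The total failure probability is at most $3n(2n+1)\sum_ae^{-h_a}\le\delta$. For the index capturing $w$, we have $h_a\le Ch(w)\le c_0r^2n$ if $c$ is small. Averaging the block estimates with weights $|I|/n$ proves (IV.2). ∎

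*Proof of Theorem IV.6.* Use blocks with sizes between $k=\lceil c_1r_T^2n\rceil$ and $2k$. For a block $I$, let $w_t^{-I}$ be the GD iterates for $R_{-I}$ started at $w_0$. They are $I$-free. For admissible $S$, (VI.1) gives
$$\|w_{t+1}-w_{t+1}^{-I}\|\le(1+2L^3\eta)\|w_t-w_t^{-I}\|+\eta L^2\sqrt{|I|/n}.$$
Hence $\|w_T-w_T^{-I}\|\le e^{2L^3\eta T}\sqrt{|I|/n}\le r/8$ for small $c_1$. Thus $w_T^{-I}$ captures $w$. Apply Proposition VI.3 to each block with parameter $m+\log(3n/\delta)$, and average. ∎

*Proof of Theorem IV.7.* Put $h'=m+3\log n$. If $h'>c_0r^2n$ or $\gamma h>r$, the claim follows from $\mathcal E\le2L$.

Otherwise, partition $[n]$ into blocks with sizes between $k$ and $2k$. Let $q_I$ be the output of $A$ after all examples in $I$ are replaced by independent copies. Replacing them one at a time gives
$$\Pr\big(\|A(S)-q_I\|>r/8\big)\le\frac8r\sum_{i\in I}\mathbb E\|A(S)-A(S_i)\|.$$
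The expected fraction of examples in blocks where this event occurs is at most $16k\gamma/r$. The error of any block is at most $2L$. On the other blocks, $q_I$ captures the point defining $\mathcal E$, if there is one. Proposition VI.3 with parameter $h'$ yields
$$\mathbb E\,\mathcal E\le C\Big(\frac{k\gamma}r+\sqrt{\frac hk}+\log n\sqrt{\frac hn}\Big).$$
Take $k=\min\{n,\lceil(r/\gamma)^{2/3}h^{1/3}\rceil\}$. ∎

*Proof of Proposition V.2.* The existence argument is a local version of the comparison in [20]. Let $H^\circ=\nabla^2(F+\Omega)(w^\circ)$. Choose $r$ small first and $c$ afterwards.

For $d\le cn$, a net of the unit sphere and the Hoeffding and Bernstein inequalities give, with probability at least $1-Ce^{-cn}$,
$$\|\nabla R_S(w^\circ)\|\le\mu r/4,\qquad\|\nabla^2R_S(w^\circ)-H^\circ\|\le\mu/2.$$
For fixed $J\subset[n]$ and unit $e$, we have $\mathbb E\exp(\sum_{j\in J}\|\Phi_je\|^2/L^2)\le2^{|J|}$. A union bound over a $1/2$-net and all $J$ with $|J|\le4L^2rn$ gives, with probability at least $1-e^{-cn}$,
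$$\Big\|\frac1n\sum_{j\in J}\Phi_j^\top\Phi_j\Big\|\le C\big(d/n+r\log(e/r)\big)\quad\text{for all such }J.$$

Let $S$ be admissible and $\|u-w^\circ\|\le2r$. At most $4L^2rn$ indices satisfy $\|\Phi_j(u-w^\circ)\|>\sqrt r$. Treating these indices separately gives
$$\|\nabla^2R_S(u)-\nabla^2R_S(w^\circ)\|\le C\big(\sqrt r+d/n+r\log(e/r)\big)\le\mu/2.$$
On this ball, $\|\nabla R_S(u)-\nabla R_S(u')\|\ge\mu\|u-u'\|$, and the map $u\mapsto u-(H^\circ)^{-1}\nabla R_S(u)$ is $1/2$-Lipschitz. It moves $w^\circ$ by at most $r/8$, so it has a fixed point within $r/4$ of $w^\circ$. This point is regular. Apply Proposition VI.3 with $I=[n]$ and $q=w^\circ$. ∎

### D. Proofs of the Lower Bounds

*Proof of Theorem IV.8.* Let $x\sim\mathcal N(0,64^{-2}\mathrm{Id})$ and $f(w;x)=x^\top w$, so that $F=0$. Let $\mathcal Q$ be a maximal $1/2$-separated subset of the unit sphere. Take a smooth radial cutoff $\chi$, with a fixed profile, that equals one for $\|u\|\le1/8$ and zero for $\|u\|\ge1/4$. Define
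$$\Omega(w)=\tfrac12\|w\|^2+\sum_{q\in\mathcal Q}\chi(w-q)\big(\tfrac12-q^\top w\big).$$
The cutoffs are nonzero on disjoint sets, so Assumption III.1 holds with a universal $L$. Within distance $1/8$ of $q$, we have $\Omega(w)=\|w-q\|^2/2$.

Let $\bar x$ be the sample mean. Standard chi-square bounds show that, with probability at least $1/2$, the dataset is admissible and
$$\tfrac1{640}\sqrt{d/n}\le\|\bar x\|\le\tfrac1{16}.$$
Each $w_q=q-\bar x$ is then $(1,1/16)$-regular. All stationary points lie in the ball of radius $5/4$. A volume comparison gives $N_S(w_q)\le641^d\le e^{7d}$.

Since $\Delta_i(w_q)=x_i/n$,
$$F_S^{\rm alo}(w_q)=q^\top\bar x-\|\bar x\|^2+\frac1{n^2}\sum_i\|x_i\|^2.$$
Choose $q_\pm\in\mathcal Q$ within $1/2$ of $\pm\bar x/\|\bar x\|$. Their estimates differ by at least $\|\bar x\|$, while both population risks are zero. One of the two errors is at least $\|\bar x\|/2$. ∎

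*Proof of Theorem IV.9.* Choose a smooth $\psi$ with $|t|-1\le\psi(t)\le|t|$ and $\psi(t)=|t|$ for $|t|\ge1$. Set $\ell=-\psi$.

Let $X$ be the data matrix. Writing its rows as normalized Gaussian vectors shows that, with probability tending to one,
$$\|X\|\le\sqrt d+3\sqrt n=33\sqrt n.$$
Assumption III.1 holds with a universal $L$, and on this event $S$ is admissible.

For $s\in\{\pm1\}^n$, let $v(s)=\sum_is_ix_i$. Then
$$R_S(w)\ge\frac{\|w\|^2}2-\frac1n\sum_i|x_i^\top w|=\min_s\Big(\frac{\|w\|^2}2-\frac{v(s)^\top w}n\Big).\tag{VI.8}$$
The minimizers of the right side are $w=v/n$, where $v=v(s)$ has maximal norm. Flipping one sign cannot increase that norm, so
$$s_ix_i^\top(v-s_ix_i)\ge0.\tag{VI.9}$$
In particular, $s_ix_i^\top w\ge d/n=900$. Equality holds in (VI.8) at these points, so they are exactly the global minimizers of $R_S$. Every training loss is locally linear there, which proves the Hessian identities.

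We have $\Delta_i=-s_ix_i/n$. By (VI.9),
$$-F_S^{\rm alo}(w)\ge\frac{\|v\|^2-nd}{n^2}-1.$$
Let $\zeta$ be one coordinate of $x$ and $a=\mathbb E|\zeta|$. Since $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$, we have $a\ge3^{-1/2}$. Rotational invariance gives
$$-F(w)\le a\|w\|\le33a.$$

To bound $\|v\|$ from below, choose signs greedily, as in the classical spin-glass argument of [28]. Put $V_0=0$ and $V_i=V_{i-1}\pm x_i$, choosing the sign that gives the larger norm. Then
$$\|V_i\|^2=\|V_{i-1}\|^2+d+2|x_i^\top V_{i-1}|\ge id.$$
For $i\ge2$, the variables $\zeta_i=x_i^\top V_{i-1}/\|V_{i-1}\|$ are independent copies of $\zeta$. By Chebyshev's inequality,
$$\frac{\|v\|^2-nd}{n^2}\ge\frac{2\sqrt d}{n^2}\sum_{i=2}^n\sqrt{i-1}\,|\zeta_i|=40a+o_P(1).$$
Therefore $F(w)-F_S^{\rm alo}(w)\ge7a-1-o_P(1)$, which exceeds one with probability tending to one. ∎

## VII. Conclusion

At a regular stationary point of a smooth multi-index model, derivatives at that point determine the population risk, even when the generalization gap is of constant order. The cost of nonconvexity is the selection term $\sqrt{\log N/n}$, up to logarithmic factors. This term is necessary for arbitrary selection rules and absent for weakly stable algorithms.

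The results concern isolated stationary points, so they do not cover manifolds of interpolating solutions. The estimate is computable, but we give no efficient test of (IV.1) or of the size of $N_S(w)$. It remains open whether the factor $\log n$ in (IV.2) can be removed, and whether Theorem IV.6 extends to polynomial training times.
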